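\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\vB}{\mathbf{B}}\newcommand{\vD}{\mathbf{D}}\newcommand{\vF}{\mathbf{F}}
\newcommand{\vH}{\mathbf{H}}\newcommand{\vI}{\mathbf{I}}\newcommand{\vW}{\mathbf{W}}
\newcommand{\vX}{\mathbf{X}}\newcommand{\vY}{\mathbf{Y}}\newcommand{\vx}{\mathbf{x}}
\newcommand{\EE}{\mathbb{E}}\newcommand{\RR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}\newcommand{\cT}{\mathcal{T}}\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{A Phase Transition in Decentralized Optimization\\ with Biased Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
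LEAD is a decentralized algorithm that converges linearly under unbiased compression.
We ask how large a compression error it can absorb at no cost in speed when the error has no
structure at all, so that only $\EE\|Q(\vx)-\vx\|^2\le C\|\vx\|^2$ is known. The threshold is
$C=1/4$. Let $\kappa_f$ and $\kappa_g$ be the condition numbers of the objective and the graph.
With the best constant parameters, the worst-case number of iterations per digit of accuracy is
$\Theta(\kappa_f+(\kappa_f\kappa_g)^{1/2})$ for $C<1/4$,
$\Theta(\kappa_f+(\kappa_f\kappa_g)^{2/3})$ for $C=1/4$, and
$\Theta(\kappa_f\kappa_g)$ for $1/4<C<1$. We also determine the complexity throughout the
critical window, and we show that the slow phase occurs for ordinary Top-$K$ sparsification.
The cause is a delay in the decoded signal, which can be removed by multiplying the compressor
by a large constant. LEAD then needs $\cO\big((\kappa_f+\sqrt{\kappa_f\kappa_g})/(1-C)\big)$
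iterations per digit for every $C<1$.
\end{abstract}

\section{Introduction}

We consider $n$ agents that cooperate over a network to find
\begin{equation}\label{problem}
\vx^*:=\arg\min_{\vx\in\RR^d}\ \frac1n\sum_{i=1}^n f_i(\vx),
\end{equation}
where only agent $i$ has access to $f_i$ and messages travel only between neighbors. When $d$ is
large, the messages are compressed by an operator $Q$, whose quality is measured by a constant $C$
with $\EE\|Q(\vx)-\vx\|^2\le C\|\vx\|^2$.

LEAD~\citep{lead} combines such compression with the primal-dual method NIDS~\citep{nids}. For
smooth and strongly convex objectives and an \emph{unbiased} $Q$, it reaches accuracy $\epsilon$ in
\begin{equation}\label{oldrate}
\cO\Big(\big((1+C)(\kappa_f+\kappa_g)+C\kappa_f\kappa_g\big)\log\tfrac1\epsilon\Big)
\end{equation}
iterations. Unbiasedness is central to the proof, because it controls the inner product between the
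compression error and the dual variable. It fails for deterministic rounding and for Top-$K$
sparsification, and biased operators were left untreated in~\citep{lead}.

Later work accommodates bias by designing other algorithms or by removing the bias with an extra
message. A quantitative question about LEAD itself seems not to have been raised: \emph{how large
can an arbitrary relative error be before LEAD becomes slower, in order of magnitude, than it is with
exact communication?} The bound~\eqref{oldrate} suggests a gradual loss, which begins at a value of
$C$ that tends to zero with the conditioning. We find instead an abrupt loss at an absolute constant.
Our contributions are as follows.
\begin{itemize}
\item We determine the complexity of optimally tuned LEAD for every $C<1$, with matching upper and
lower bounds. The exponent of $\kappa_f\kappa_g$ is $1/2$ for $C<1/4$, $2/3$ at $C=1/4$, and $1$
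for $C>1/4$. For fixed $0<C<1/4$ this improves on~\eqref{oldrate} under a weaker assumption.
\item We prove that LEAD can diverge exponentially under Top-$K$ sparsification with any
$K\le d/4$, even if all agents hold the same quadratic. For a fixed memory parameter $\alpha$,
avoiding this costs $\Theta(\kappa_f\kappa_g)$ iterations per digit.
\item We show that amplifying the compressor removes the barrier. With $Q/\alpha$ in place of $Q$,
LEAD has complexity $\cO\big((\kappa_f+\sqrt{\kappa_f\kappa_g})(1-C)^{-1}\log\frac1\epsilon\big)$
for every $C<1$, with no additional memory or communication. When $\kappa_g\ge\kappa_f$, this is
within a factor $\cO(1/(1-C))$ of the lower bound for uncompressed methods~\citep{scaman}.
\end{itemize}

\section{Related Works}

Linear convergence under unbiased compression was established in~\citep{lead} and~\citep{lessbit}.
Prox-LEAD~\citep{proxlead} adds a nonsmooth term, and its complexity also contains the product
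$\kappa_f\kappa_g$. CEDAS~\citep{cedas} adapts LEAD to diminishing stepsizes and nonconvex
objectives, and it handles a biased operator by converting it to an unbiased one with a second
message. Without compression, $\Omega(\sqrt{\kappa_f\kappa_g}\log\frac1\epsilon)$ rounds are needed
in the worst case~\citep{scaman}. This order is reached by acceleration~\citep{scaman,opapc} and,
in part of the parameter range, by skipping communication~\citep{proxskip}.

Biased operators are supported by CHOCO-SGD~\citep{choco}, by compressed gradient
tracking~\citep{cgt,beer,motef}, and by primal-dual schemes such as TiCoPD~\citep{ticopd}. The works
closest to ours are COLD~\citep{cold}, a compressed form of NIDS whose analysis includes biased
operators, and CED-EF~\citep{cedef}, which adds error feedback to exact diffusion and covers every
$C<1$. Repeating compressed gossip between gradient steps is another route~\citep{deli}, and faster
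compressed gossip has recently been developed for online learning~\citep{ascent}. These analyses
give sufficient conditions for convergence. We know of no earlier sharp bias threshold for LEAD or
its relatives, and of no earlier single-loop method that attains the order
$\kappa_f+\sqrt{\kappa_f\kappa_g}$ under biased compression.

In the centralized setting, Top-$1$ can make gradient descent without memory
diverge~\citep{biased}. The memory of EF21~\citep{ef21} repairs this, and tight rates for error
feedback are studied in~\citep{tightef}. LEAD with $\alpha=1$ already has the EF21 memory, so the
divergence found here has a different origin. Scaling a message differently in the memory and in
the update, as our amplification does, is an idea present in EF-BV~\citep{efbv} and in CED-EF.

Our proofs start from the fundamental equality of~\citep{lead}. We also borrow the use of the
Lagrangian as a potential~\citep{proxpda}, a primal-dual cross term~\citep{quli}, and the
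frequency-domain view of algorithms~\citep{iqc,canonical}.

\section{Algorithm}

Row $i$ of a matrix $\vX\in\RR^{n\times d}$ belongs to agent $i$. We write
$\vF(\vX)=\sum_i f_i(\vx_i)$, $\vX^*=\mathbf 1(\vx^*)^\top$ and $\vD^*=-\nabla\vF(\vX^*)$. Inner
products and norms are Frobenius, $\ip{\vX,\vY}_{\mathbf P}=\operatorname{tr}(\vX^\top\mathbf P\vY)$,
$\|\vX\|^2_{\mathbf P}=\ip{\vX,\vX}_{\mathbf P}$, and $\dagger$ denotes the pseudoinverse.

\begin{assumption}[Mixing matrix]\label{as:mix}
$\vW$ is symmetric, doubly stochastic and primitive, and $w_{ij}=0$ unless $i=j$ or $i$ and $j$ are
neighbors.
\end{assumption}

Let $\beta$ be the largest eigenvalue of $\vI-\vW$, and let $\beta/\kappa_g$ be the smallest nonzero
one.

\subsection{LEAD under Biased Compression}

LEAD has parameters $\eta,\gamma>0$ and an averaging weight $\alpha\in(0,1]$. Starting from arbitrary
$\vX^0$, $\vH^0$ and $\vD^0\in\operatorname{Range}(\vI-\vW)$, it iterates
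\begin{equation}\label{lead}
\begin{aligned}
\vY^k&=\vX^k-\eta\nabla\vF(\vX^k)-\eta\vD^k,\\
\hat\vY^k&=\vH^k+Q(\vY^k-\vH^k),\\
\vH^{k+1}&=(1-\alpha)\vH^k+\alpha\hat\vY^k,\\
\vD^{k+1}&=\vD^k+\tfrac{\gamma}{2\eta}(\vI-\vW)\hat\vY^k,\\
\vX^{k+1}&=\vX^k-\eta\nabla\vF(\vX^k)-\eta\vD^{k+1}.
\end{aligned}
\end{equation}
Here $Q$ acts on each row. Only its output is transmitted, since the agents keep a running copy of
$\vW\vH^k$. We use full gradients and omit the initial local gradient step of~\citep{lead}.
Throughout,
\[
\vB=\tfrac\gamma2(\vI-\vW),\qquad b=\tfrac{\gamma\beta}{2}=\lambda_{\max}(\vB).
\]
Two observations explain the results that follow.

\textbf{Flat directions oscillate.} Suppose that the curvature is negligible. Along an eigenvector of
$\vB$ with eigenvalue $\lambda$, the iteration~\eqref{lead} reduces to
\begin{equation}\label{osc}
y^{k+1}-2y^k+y^{k-1}=-\lambda\,(2\hat y^k-\hat y^{k-1}).
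\end{equation}
This is an oscillator. All of its damping comes from the right-hand side, which extrapolates $\hat y$
one iteration ahead.

\textbf{Bias acts as a delay.} Take $\alpha=1$ and $Q(\vx)=c\vx$ with $0<c<1$. Then
$\hat y^k=cy^k+(1-c)\hat y^{k-1}$, so $\hat y$ trails a slowly varying $y$ by $(1-c)/c$ iterations.
At $c=1/2$, which corresponds to $C=1/4$, we get $2\hat y^k-\hat y^{k-1}=y^k$. The delay then cancels
the extrapolation, and~\eqref{osc} is undamped however small $\gamma$ is. With a longer delay, only
strong convexity can keep the iteration stable.

\section{Theoretical Analysis}

We now state the results. Their proofs are in Appendix~\ref{app}.

\begin{assumption}[$C$-contracted operator]\label{as:comp}
There is $C\in[0,1)$ such that every call to $Q$ satisfies $\EE\|Q(\vx)-\vx\|^2\le C\|\vx\|^2$,
conditionally on the previous iterations.
\end{assumption}

The operator may be deterministic, may vary with the agent and the iteration, and may be correlated
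across agents.

\begin{assumption}\label{as:f}
Each $f_i$ is $L$-smooth and $\mu$-strongly convex, with $L\ge\mu>0$.
\end{assumption}

We use the abbreviations
\[
\kappa_f=L/\mu,\qquad \chi=\kappa_f\kappa_g,\qquad a=\eta\mu,\qquad
\sigma=\sqrt C,\qquad \nu=\sigma-\tfrac12 .
\]

\begin{theorem}[Linear convergence]\label{thm:up}
Let Assumptions~\ref{as:mix}--\ref{as:f} hold, and put $\theta=\alpha(1-\sigma)$,
$\tau=\sigma/\theta$ and $\Lambda=1+\tau^2$. If
\begin{equation}\label{cond}
\eta\le\frac1L,\qquad \Lambda^2b\le\frac1{36},\qquad (\tau^2-1)\,b+42\Lambda^2b^2\le\frac a{32},
\end{equation}
then, with $\rho=1-\frac{\theta}{96\Lambda}\min\{a,\frac{b}{\chi a}\}$,
\[
\EE\|\vX^k-\vX^*\|^2\le6\rho^k\Big(\Lambda\|\vX^0-\vX^*\|^2
+\Lambda\eta^2\|\vD^0-\vD^*\|^2_{\vB^\dagger}+\frac C\theta\|\vY^0-\vH^0\|^2\Big).
\]
\end{theorem}

The number $\tau$ plays the role of the worst-case delay. If $\tau<1$, then~\eqref{cond} allows a value
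of $b$ that does not depend on $\mu$. The next theorem shows that neither term on the left of the last
condition can be dropped.

\begin{theorem}[Divergence]\label{thm:div}
Let $d=2$ and $f_i(\vx)=\frac\mu2\|\vx\|^2$ for all $i$. Suppose that $\vB$ has an eigenvalue
$\lambda\in(0,\frac14]$ for which at least one of the following holds:
\[
\text{(i)}\quad \frac{4a}\lambda<\frac{3\lambda}{16}+\min\{\nu,2\nu\},\qquad\qquad
\text{(ii)}\quad \frac{4a}\lambda<(1+\alpha)\sigma-\alpha-4\sqrt\lambda .
\]
Then there are a deterministic linear operator satisfying Assumption~\ref{as:comp} and an initial
point for which $\|\vX^k-\vX^*\|$ grows exponentially.
\end{theorem}

\begin{remark}[Threshold for a given $\alpha$]
If $\sigma<\alpha/(1+\alpha)$, then by Theorem~\ref{thm:up} one value of $\gamma$ works for all
objectives and all graphs, with any $\eta\le1/L$. If $\sigma>\alpha/(1+\alpha)$, then by condition
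(ii) no value does. For the choice $\alpha=1/2$ used in the experiments of~\citep{lead}, the
threshold is $C=1/9$.
\end{remark}

We next optimize the parameters. A \emph{tuning} is a triple
$(\eta L,\gamma\beta,\alpha)\in(0,\infty)^2\times(0,1]$, which may depend on
$(\kappa_f,\kappa_g,C)$. Its \emph{worst-case factor} $\bar\rho$ is the supremum of
$\limsup_k(\EE\|\vX^k-\vX^*\|^2)^{1/k}$ over all problems, networks and operators satisfying the
assumptions with these constants, and over all initial points. Let $\cT$ be the infimum of
$1/(1-\bar\rho)$ over the tunings with $\bar\rho<1$. Thus $\cT$ is the order of the best possible
coefficient of $\log\frac1\epsilon$ in the iteration complexity of LEAD.

\begin{theorem}[Phase transition]\label{thm:main}
For $\kappa_f,\kappa_g\ge1$ and $C\in[0,1)$, define
\[
\cT_0=\begin{cases}
\kappa_f+\min\big\{\chi^{2/3},\ \sqrt{\chi/|\nu|}\big\},& C<1/4,\\[2pt]
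\kappa_f+\chi^{2/3}+\nu\chi,& C\ge1/4 .
\end{cases}
\]
There are absolute constants $c,c'>0$ such that $c\,\cT_0\le\cT\le c'(1-\sigma)^{-7}\,\cT_0$. The
upper bound is attained by $\alpha=1$, $a=1/\cT_0$ and $b=(1-\sigma)^4\chi a^2/128$.
\end{theorem}

\begin{corollary}[Complexity bounds]
For fixed $C$, uniformly in $\kappa_f$ and $\kappa_g$:
\begin{itemize}
\item If $0\le C<1/4$, then $\cT=\Theta\big(\kappa_f+(\kappa_f\kappa_g)^{1/2}\big)$, as with exact
communication.
\item If $C=1/4$, then $\cT=\Theta\big(\kappa_f+(\kappa_f\kappa_g)^{2/3}\big)$.
\item If $1/4<C<1$, then $\cT=\Theta(\kappa_f\kappa_g)$.
\end{itemize}
\end{corollary}

\begin{remark}[Critical window]
The constants in Theorem~\ref{thm:main} stay bounded near $C=1/4$. The exponent $2/3$ therefore
persists in a window $|C-\frac14|=\cO(\chi^{-1/3})$ as $\chi\to\infty$.
\end{remark}

The operators in Theorem~\ref{thm:div} are chosen by an adversary. The slow phase also appears with
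Top-$K$, which keeps the $K$ entries of largest magnitude and satisfies Assumption~\ref{as:comp} with
$C=1-K/d$. We break ties in favor of smaller indices.

\begin{theorem}[Top-$K$]\label{thm:topk}
For each $\alpha\in(0,1]$ there is $\lambda_0\in(0,1)$ with the following property. Let $Q$ be Top-$K$
with $1\le K\le d/4$, and let $f_i(\vx)=\frac\mu2\|\vx\|^2$ for all $i$. If $\vB$ has an eigenvalue in
$[10a,\lambda_0]$, then $\limsup_k\|\vX^k-\vX^*\|^{1/k}>1$ for some initial point with $\vH^0=\vX^0$
and $\vD^0=\mathbf 0$.
\end{theorem}

\begin{corollary}\label{cor:topk}
Fix $\alpha\in(0,1]$, $d$ and $K\le d/4$. If the operator is Top-$K$ and only $\eta$ and $\gamma$ are
tuned, then $\cT=\Theta(\kappa_f\kappa_g)$, with constants depending on $\alpha$ and $d/K$.
\end{corollary}

Finally, we remove the delay. Suppose that LEAD is run with the operator $Q/\alpha$. The memory update
becomes $\vH^{k+1}=\vH^k+Q(\vY^k-\vH^k)$, and the decoded signal is
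$\hat\vY^k=\vH^k+\alpha^{-1}(\vH^{k+1}-\vH^k)$. It extrapolates the memory $1/\alpha$ iterations ahead.

\begin{theorem}[Amplified compression]\label{thm:amp}
Let Assumptions~\ref{as:mix}--\ref{as:f} hold. Run~\eqref{lead} with $Q/\alpha$ in place of $Q$ and
\[
\alpha=\frac{1-\sigma}{2000},\qquad \gamma=\frac{2\alpha^2}\beta,\qquad
\eta=\frac\alpha{L+\sqrt{L\mu\kappa_g}} .
\]
Then
\[
\EE\|\vX^k-\vX^*\|^2\le2\cL^0\Big(1-\frac{\alpha}{24(\kappa_f+\sqrt{\kappa_f\kappa_g})}\Big)^k,
\]
where $\cL^0$ is the initial value of the function~\eqref{lyap2}.
\end{theorem}

\begin{remark}
The amplified operator has a much larger error than $Q$ and violates Assumption~\ref{as:comp}. It works
because its error points in the direction that adds damping. Theorem~\ref{thm:amp} also applies to an
unbiased operator with any constant $C'$, since dividing that operator by $1+C'$ gives
Assumption~\ref{as:comp} with $1-C=1/(1+C')$. The resulting complexity is
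$\cO\big((1+C')(\kappa_f+\sqrt{\kappa_f\kappa_g})\log\frac1\epsilon\big)$, which has no term
$C'\kappa_f\kappa_g$.
\end{remark}

\section{Conclusion}

LEAD absorbs any compression error of relative size below one half without a change in the order of
its complexity. Above one half, a delay in the decoded signal raises the exponent of $\kappa_f\kappa_g$
from $1/2$ to $1$, and amplifying the compressor brings it back to $1/2$. The lower bounds concern LEAD
with constant parameters and $\alpha\le1$, and the numerical constants have not been optimized. We have
not treated stochastic gradients, and the exact critical ratio $K/d$ for Top-$K$ remains open.

\appendix
\section{Proofs of the theorems}\label{app}

\subsection{Error variables}

We drop the index $k$, mark the next iterate by $+$, and write $\Delta Z=Z^+-Z$ for any quantity $Z$.
Let $x,y,\hat y,h$ be $\vX,\vY,\hat\vY,\vH$ minus $\vX^*$, and let
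\[
u=\eta(\vD-\vD^*),\quad g=\eta\big(\nabla\vF(\vX)-\nabla\vF(\vX^*)\big),\quad
v=y-h,\quad e=\hat y-y,\quad w=\vB\hat y .
\]
Then~\eqref{lead} reads
\begin{equation}\label{err}
y=x-g-u,\qquad u^+=u+w,\qquad x^+=x-g-u^+=y-w,\qquad h^+=h+\alpha(v+e).
\end{equation}
Since $\mathbf 1^\top\vD^*=\mathbf 0$, we always have $u\in\operatorname{Range}(\vB)$, and so
$\|u\|^2\le b\|u\|^2_{\vB^\dagger}$.

Put $\ell=\eta L$, $G=\ip{g,x}$ and
$\phi=\eta\big(\vF(\vX)-\vF(\vX^*)-\ip{\nabla\vF(\vX^*),x}\big)$. The function $\phi$ is convex and
$\ell$-smooth in $x$, with gradient $g$. Strong convexity and co-coercivity give
\begin{equation}\label{basic}
a\|x\|^2\le G,\qquad \|g\|^2\le\ell G,\qquad \|\Delta g\|^2\le\ell\ip{\Delta g,\Delta x},\qquad
0\le\phi\le\tfrac\ell2\|x\|^2 .
\end{equation}
As $\lambda_{\max}(\vB^\dagger)=\kappa_g/b$ and $\kappa_g\ell=\chi a$, we also have
$\|g\|^2_{\vB^\dagger}\le(\chi a/b)G$.

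\subsection{Three central lemmas}

Let $S=\|\hat y\|^2_{\vB-\vB^2}$ and $\zeta=u^+-e$. By~\eqref{err},
\begin{equation}\label{yhat}
(\vI-\vB)\hat y=x^++e=x-g-\zeta .
\end{equation}
The first lemma is Lemma~1 of~\citep{lead} in our notation. We include its short proof.

\begin{lemma}[Energy equality]\label{lem:energy}
Let $N=\|x\|^2+\|u\|^2_{\vB^\dagger}$ and $M=N-\|u\|^2$. Then
\[
\Delta M=-2G+\|g\|^2-S-\|u^+\|^2+2\ip{e,u^+}=-2G+\|g\|^2-S-\|\zeta\|^2+\|e\|^2 .
\]
\end{lemma}

\begin{proof}
We have $\|x-g\|^2=\|x^+\|^2+2\ip{x^+,u^+}+\|u^+\|^2$. By~\eqref{yhat} and
$u^+\in\operatorname{Range}(\vB)$,
\[
2\ip{x^++e,u^+}=2\ip{u^+-u,u^+}_{\vB^\dagger-\vI}
=\|u^+\|^2_{\vB^\dagger-\vI}-\|u\|^2_{\vB^\dagger-\vI}+S .
\]
Substituting this in the first identity proves the claim.
\end{proof}

\begin{lemma}[Movement inequality]\label{lem:move}
Let $\ell\le1$ and $P=\phi+\ip{u,x}+\|y\|_{\vB}^2$. Then
\[
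\Delta P\le-(1-2b)\|\Delta y\|^2+b\|e\|^2+S+\ip{w,g+\zeta}.
\]
\end{lemma}

\begin{proof}
Let $p=g^++u^+$. By~\eqref{err}, $p=\Delta g-\Delta x=-(\Delta y+w)$. Convexity gives
$\Delta\phi\le\ip{g^+,\Delta x}$, and $\Delta\ip{u,x}=\ip{u^+,\Delta x}+\ip{w,x}$. Therefore
\[
\Delta\big(\phi+\ip{u,x}\big)\le\ip{p,\Delta x}+\ip{w,x}
=-\|p\|^2+\ip{\Delta g-\Delta x,\Delta g}+\ip{w,x}\le-\|p\|^2+\ip{w,x},
\]
where the last step uses~\eqref{basic}. By~\eqref{yhat}, $\ip{w,x}=S+\ip{w,g+\zeta}$. Finally,
\begin{align*}
\|p\|^2&\ge\|\Delta y\|^2+2\ip{\Delta y,y+e}_{\vB}
=\|\Delta y\|^2+\Delta\|y\|_{\vB}^2-\|\Delta y\|_{\vB}^2+2\ip{\Delta y,e}_{\vB}\\
&\ge(1-2b)\|\Delta y\|^2-b\|e\|^2+\Delta\|y\|^2_{\vB}.\qedhere
\end{align*}
\end{proof}

\begin{lemma}[Delay inequality]\label{lem:delay}
With $\theta,\tau$ as in Theorem~\ref{thm:up} and $\Psi=\frac C\theta\|v\|^2$,
\[
\EE\Delta\Psi\le-C\,\EE\|v\|^2+\tau^2\,\EE\|\Delta y\|^2 .
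\]
\end{lemma}

\begin{proof}
We have $v^+=(1-\alpha)v-\alpha e+\Delta y$ and $\EE\|e\|^2\le\sigma^2\EE\|v\|^2$. Minkowski's
inequality gives
$(\EE\|v^+\|^2)^{1/2}\le(1-\theta)(\EE\|v\|^2)^{1/2}+(\EE\|\Delta y\|^2)^{1/2}$. By convexity of the
square, $\EE\|v^+\|^2\le(1-\theta)\EE\|v\|^2+\theta^{-1}\EE\|\Delta y\|^2$. Multiply by $C/\theta$.
\end{proof}

The three lemmas form a loop: $\|e\|^2$ controls $S$, which controls $\|\Delta y\|^2$, which controls
$\|e\|^2$. To leading order the three gains are $1$, $1$ and $\tau^2$.

\subsection{Proof of Theorem~\ref{thm:up}}

\emph{Closing the loop.} Choose
\[
c_1=\frac{(1+a)\tau^2}{1-(2+\tau^2)b},\qquad c_2=1+a+c_1b,
\]
so that $c_2\tau^2=c_1(1-2b)$. Since $a\le1$ and $\Lambda b\le1/36$, we have
$c_1\le(1+a)\tau^2(1+3\Lambda b)$. Hence
\[
c_1\le3\Lambda,\qquad c_1\le\tau^2+a\Lambda+6\Lambda^2b,\qquad c_2\le3 .
\]
Add Lemmas~\ref{lem:energy}--\ref{lem:delay} with weights $1,c_1,c_2$. The terms in $\|\Delta y\|^2$
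cancel. Using $\|g\|^2\le G$ and $\EE\|e\|^2\le C\EE\|v\|^2$, we get
\[
\EE\Delta(M+c_1P+c_2\Psi)\le
\EE\big[-G-\|\zeta\|^2-aC\|v\|^2+(c_1-1)S+c_1\ip{w,g+\zeta}\big].
\]
Because $b\le1/2$, we have $S\ge0$ and $\|w\|^2\le2bS$. Thus
\[
c_1\ip{w,g+\zeta}\le\tfrac14(\|g\|^2+\|\zeta\|^2)+2c_1^2\|w\|^2
\le\tfrac14(G+\|\zeta\|^2)+36\Lambda^2bS .
\]
By~\eqref{cond}, the total coefficient of $S$ is at most
\[
\tau^2-1+42\Lambda^2b+a\Lambda\le\frac a{32b}+\frac a{36b}\le\frac a{16b}.
\]
Also $\|x-g\|\le\|x\|$, so~\eqref{yhat} gives
\begin{equation}\label{Sbound}
S\le4b(\|x\|^2+\|\zeta\|^2),\qquad \|\hat y\|\le2(\|x\|+\|\zeta\|).
\end{equation}
In particular $\frac a{16b}S\le\frac14(G+\|\zeta\|^2)$, and we obtain
\begin{equation}\label{loop}
\EE\Delta(M+c_1P+c_2\Psi)\le-\EE\big[\tfrac12G+\tfrac12\|\zeta\|^2+aC\|v\|^2\big].
\end{equation}

\emph{Contracting the dual variable.} Let $J=\ip{u,x}_{\vB^\dagger}+\frac12\|u\|^2_{\vB^\dagger}$.
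By~\eqref{err},
\[
\Delta\ip{u,x}_{\vB^\dagger}=-\ip{u^+,u^++g}_{\vB^\dagger}+\ip{\vB^\dagger\vB\hat y,x}
\le-\tfrac12\|u^+\|^2_{\vB^\dagger}+\tfrac12\|g\|^2_{\vB^\dagger}+\|\hat y\|\|x\| .
\]
Together with~\eqref{Sbound}, this gives
$\Delta J\le-\frac12\|u\|^2_{\vB^\dagger}+\frac{\chi a}{2b}G+3\|x\|^2+\|\zeta\|^2$. For
$r=\frac1{16}\min\{a,\frac b{\chi a}\}$ it follows that
\[
r\Delta J\le-\tfrac r2\|u\|^2_{\vB^\dagger}+\tfrac14G+\tfrac1{16}\|\zeta\|^2 .
\]
Set $\cL=M+c_1P+c_2\Psi+rJ$. Adding the last inequality to~\eqref{loop} and using
$G/4\ge\frac r2\|x\|^2$ yields
\begin{equation}\label{decay}
\EE\Delta\cL\le-\EE\big[\tfrac r2N+aC\|v\|^2\big].
\end{equation}

\emph{Comparing $\cL$ with $N$.} We have $(1-b)N\le M\le N$ and $r\le\frac1{16}\sqrt{b/\chi}$. Moreover,
\begin{gather*}
c_1|\ip{u,x}|\le\tfrac32\Lambda\sqrt b\,N\le\tfrac14N,\qquad
0\le c_1\phi\le\tfrac32\Lambda N,\qquad 0\le c_1\|y\|_{\vB}^2\le6\Lambda bN\le\tfrac16N,\\
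r|\ip{u,x}_{\vB^\dagger}|\le\tfrac r2\sqrt{\kappa_g/b}\,N\le\tfrac1{32}N,\qquad
0\le\tfrac r2\|u\|^2_{\vB^\dagger}\le\tfrac1{32}N .
\end{gather*}
Hence $\frac12N\le\cL\le3\Lambda N+\frac{3C}\theta\|v\|^2$. By~\eqref{decay},
$\EE\cL^+\le(1-\frac{\theta r}{6\Lambda})\EE\cL=\rho\,\EE\cL$, and the theorem follows.\qed

\subsection{Proof of Theorem~\ref{thm:div}}

Either hypothesis implies $a<1$. Identify $\RR^2$ with $\mathbb C$, and let $\mathbf p\in\RR^n$ be an
eigenvector of $\vB$ for $\lambda$. We look for a trajectory in which each variable equals
$z^k\mathbf p$ times a complex amplitude, which we denote by the name of the variable.

Normalize the amplitude of the message $Q(v)$ to $1$, and put $s=z/(z-1)$. Then $|z|>1$ if and only if
$\operatorname{Re}s>\frac12$. For such $z$, the equations~\eqref{err} are solved by
\[
h=\alpha(s-1),\quad \hat y=1-\alpha+\alpha s,\quad u=\frac{\lambda\hat y}{z-1},\quad
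x=\frac{-zu}{z-1+a}\ne0,\quad y=zx+\lambda\hat y .
\]
These values give $e=R(s)$ and $v=1-R(s)$, where
\[
R(s)=(1-\alpha+\alpha s)\Big(1-\lambda+\frac{\lambda s^2}{1+a(s-1)}\Big).
\]
Let $\Phi(R)=\sigma|1-R|-|R|$, a $2$-Lipschitz function. If $\Phi(R(s))>0$, then multiplication by
$1/(1-R(s))$ satisfies Assumption~\ref{as:comp} and generates this trajectory. By continuity, it is
enough to find $s$ with $\operatorname{Re}s=\frac12$ and $\Phi(R(s))>0$.

Take $s=\frac12+i\xi$ with $\xi=\sqrt{1/\lambda-3/4}$, and let $t=\lambda\xi^2=1-\frac{3\lambda}4$. Then
$1-\lambda+\lambda s^2=i\lambda\xi$, so the value of $R(s)$ at $a=0$ is
\[
R_0=-\alpha t+i\big(1-\tfrac\alpha2\big)\sqrt{\lambda t}.
\]
We have $1\le|s|=|s-1|\le\lambda^{-1/2}$, $|1-\alpha+\alpha s|\le|s|$ and $|1+a(s-1)|\ge\frac12$.
Therefore $|R(s)-R_0|\le2a\lambda|s|^4\le2a/\lambda$, and
\begin{equation}\label{pert}
\Phi(R(s))\ge\Phi(R_0)-4a/\lambda .
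\end{equation}

For (ii), note that $|R_0+\alpha|\le2\sqrt\lambda$. Thus
$\Phi(R_0)\ge(1+\alpha)\sigma-\alpha-4\sqrt\lambda$, and~\eqref{pert} gives the claim.

For (i), use $\lambda t=\frac43t(1-t)$ to write
\[
4|R_0|^2-|1-R_0|^2=3\alpha^2t^2+(2-\alpha)^2t(1-t)-2\alpha t-1 .
\]
The right-hand side is convex in $\alpha$. It equals $-(2t-1)^2$ at $\alpha=0$ and $-(2t+1)(1-t)$ at
$\alpha=1$. For $\lambda\le\frac14$, both values are at most $-\frac32\lambda$. Hence
\[
|1-R_0|^2-4|R_0|^2\ge\tfrac32\lambda\qquad\text{for all }\alpha\in(0,1].
\]
In particular $2|R_0|\le1+|R_0|$, so $|R_0|\le1$. Since $\operatorname{Re}R_0\le0$, we have
$1\le|1-R_0|\le2$. Dividing by $|1-R_0|+2|R_0|\le4$ gives $|1-R_0|-2|R_0|\ge\frac38\lambda$, and so
\[
\Phi(R_0)\ge\tfrac3{16}\lambda+\nu|1-R_0|\ge\tfrac3{16}\lambda+\min\{\nu,2\nu\}.
\]
Now~\eqref{pert} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

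\emph{Upper bound.} With $\alpha=1$ we have $\theta=1-\sigma$, $\Lambda\le\theta^{-2}$ and
$\tau^2-1=2\nu/\theta^2$. Take $a=1/\cT_0$ and $b=\theta^4\chi a^2/128$. Since $\cT_0\ge\kappa_f$, we have
$\eta\le1/L$. By the definition of $\cT_0$, one of two cases holds.
\begin{itemize}
\item $a\le\chi^{-2/3}$ and $\nu\chi a\le1$. Then $\Lambda^2b\le1/128$ and $(\tau^2-1)b\le a/64$. Also
$42\Lambda^2b^2\le42\chi^2a^4/128^2\le a/64$.
\item $\nu<0$ and $\chi a^2\le|\nu|$. Then $\Lambda^2b\le|\nu|/128$ and $\tau^2-1\le-2|\nu|$, so
$(\tau^2-1)b+42\Lambda^2b^2\le0$.
\end{itemize}
In both cases~\eqref{cond} holds, and Theorem~\ref{thm:up} gives $1-\rho\ge\theta^7a/(96\cdot128)$.

\emph{Test networks.} Let $\Pi_j$ be the projection of $\RR^4$ that replaces the first $j$ coordinates
by their mean. For $t\in[1/\kappa_g,1]$, the matrix
\[
\vW=\kappa_g^{-1}\Pi_4+(t-\kappa_g^{-1})\Pi_3+(1-t)\Pi_2
\]
is symmetric, positive and doubly stochastic. The ranges of the $\Pi_j$ are nested, so $\vI-\vW$ has
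eigenvalues $0,1/\kappa_g,t,1$. Thus $\vB$ has the eigenvalues $b/\kappa_g$ and $b$, together with any
prescribed value between them.

\emph{Bounds from exact communication.} Fix a tuning with $\bar r:=1-\bar\rho>0$, and let $Q$ be the
identity. Let all agents hold $\frac\mu2\|\vx\|^2$, or let all hold $\frac L2\|\vx\|^2$. The average
iterate is then multiplied by $1-a$ or by $1-\ell$ in each iteration. So $\ell<2$ and $\bar r\le2a$.

For the second objective, the iteration on $(x,u)$ along an eigenvalue $\lambda>0$ of $\vB$ has
characteristic polynomial
\[
z^2-(1-\lambda)(2-\ell)z+(1-\lambda)(1-\ell).
\]
An eigenvector for a nonzero root has $x\ne0$, so both roots satisfy $|z_j|^2\le\bar\rho<1$. They also
satisfy
\[
(1-z_1)(1-z_2)=\lambda,\qquad (1-z_1)+(1-z_2)=\ell+\lambda(2-\ell)\ge\ell .
\]
Taking $\lambda=b$ gives $b<4$. Taking $\lambda=b/\kappa_g$ gives a root with
$|1-z_j|\le2b/(\kappa_g\ell)$. Since $\bar r\le1-|z_j|^2\le2|1-z_j|$, we have shown that
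\begin{equation}\label{exact}
b<4,\qquad \bar r\le2a<\frac4{\kappa_f},\qquad \bar r\le\frac{4b}{\chi a}.
\end{equation}

\emph{Bounds from compression.} If $\kappa_g<16$, then $\cT_0=\cO(\kappa_f)$ and~\eqref{exact} suffices.
Otherwise $\lambda=\min\{b,\frac14\}$ lies in $[b/16,b]$ and is an eigenvalue of $\vB$ for a test network.
Since $\bar\rho<1$, condition (i) of Theorem~\ref{thm:div} must fail:
\[
\tfrac3{16}\lambda+\min\{\nu,2\nu\}\le4a/\lambda .
\]
If $\nu\ge0$, this gives both $b=\cO(\sqrt a)$ and $\nu b=\cO(a)$. If $\nu<0$, it gives $b=\cO(\sqrt a)$
or $b=\cO(|\nu|)$. All constants here are absolute. By~\eqref{exact},
\begin{align*}
b=\cO(\sqrt a)&\ \Longrightarrow\ \bar r^3\le2a\Big(\frac{4b}{\chi a}\Big)^2=\cO(\chi^{-2}),\\
\nu b=\cO(a)&\ \Longrightarrow\ \nu\chi\bar r=\cO(1),\\
b=\cO(|\nu|)&\ \Longrightarrow\ \bar r^2\le8b/\chi=\cO(|\nu|/\chi).
\end{align*}
Together with $\bar r<4/\kappa_f$, these give $\bar r\,\cT_0=\cO(1)$ in every case.\qed

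\subsection{Proof of Theorem~\ref{thm:topk}}

We build four oscillators that compete for one message per iteration, and we show that the product of
their amplitudes grows.

\emph{Reduction.} Let $\omega^2\in[10a,\lambda_0]$, with $\omega>0$, be the given eigenvalue, and let
$\mathbf p$ be an eigenvector. Consider matrices whose row $i$ is $p_i$ times a common vector, which is
constant on each of the first four blocks of $K$ coordinates and zero elsewhere. Top-$K$ commutes with
real scalars and selects a whole block, so LEAD preserves this form. The iteration reduces
to~\eqref{err} in $\RR^4$, with $\vB=\omega^2$, $g=ax$ and message $q=\text{Top-}1(v)$. In particular,
\[
e=q-v,\qquad v^+=v-\alpha q+\Delta y .
\]
Define the amplitude $A_j\ge0$ of coordinate $j$ by $A_j^2=x_j^2+(\omega^{-2}-1)u_j^2$.
Lemma~\ref{lem:energy}, applied to that coordinate, gives
\begin{equation}\label{amp}
\Delta A_j^2=-(2a-a^2)x_j^2-\omega^2(1-\omega^2)\hat y_j^2-(u_j^+)^2+2e_ju_j^+ .
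\end{equation}
Call a state \emph{balanced} if $A_{\max}=\max_jA_j>0$ and
\[
\|v\|\le\frac{80}\alpha\,\omega A_{\max},\qquad \min_jA_j\ge\delta A_{\max}.
\]
We will choose $\delta\in(0,\frac14)$ small in terms of $\alpha$, and then $\lambda_0$ small in terms of
$\alpha$ and $\delta$. Constants in $\cO(\cdot)$ depend only on $\alpha$. The symbol $o(1)$ refers to
$\omega\to0$ with $\alpha,\delta$ fixed, uniformly over balanced states and $a\le\omega^2/10$.

The state $x=h=(1,1,1,1)$, $u=0$ is balanced. We study a window of $T=\lceil\pi/\omega\rceil$ iterations
that starts at a balanced state, scaled so that $A_{\max}=1$. Sums over $k$ run from $0$ to $T-1$.

\emph{Step 1: bounds within a window.} Suppose that all amplitudes are at most $2$ and
$\|v\|\le80\omega/\alpha$. Then $u,e=\cO(\omega)$ and
\begin{equation}\label{approx}
\hat y=x+\cO(\omega),\quad \Delta u=\omega^2x+\cO(\omega^3),\quad
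\Delta x=-u+\cO(\omega^2),\quad \Delta y=-u+\cO(\omega^2).
\end{equation}
For small $\omega$ this gives $\|\Delta y\|\le5\omega$. Since
$\|v-\alpha q\|^2=\|v\|^2-\alpha(2-\alpha)\|q\|^2\le(1-\frac\alpha4)\|v\|^2$, we get
\[
\|v^+\|\le(1-\tfrac\alpha8)\|v\|+5\omega .
\]
Also $\Delta A_j^2=\cO(\omega^2)$ by~\eqref{amp}. By induction, the two suppositions hold throughout the
window, and each $A_j^2$ changes by $\cO(\omega)$ in total. At the end, $\|v\|\le60\omega/\alpha$ for
small $\omega$, so the first condition of balance holds again.

\emph{Step 2: growth of one amplitude.} From now on $A_j$ and $A_j'$ denote the amplitudes at the start
and at the end of the window. Fix $j$ and drop this index. By~\eqref{approx}, each iteration multiplies
$x+iu/\omega$ by $\exp(i\omega)$, up to an additive error $\cO(\omega^2)$. Hence, for some phase $\vartheta$,
\[
x^k=A\cos(k\omega+\vartheta)+\cO(\omega),\qquad u^k=s^k+\cO(\omega^2),\qquad
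s^k:=\omega A\sin(k\omega+\vartheta).
\]
Comparison with integrals gives
\[
\sum(s^k)^2=\tfrac\pi2\omega A^2+\cO(\omega^2),\qquad \sum|s^k|=2A+\cO(\omega),\qquad
\sum(x^k)^2=\tfrac{\pi}{2\omega}A^2+\cO(1).
\]
Summing~\eqref{amp}, we obtain
\begin{equation}\label{window}
A'^2-A^2=-\pi\omega\big(1+a/\omega^2\big)A^2+2\sum e^ks^k+\cO(\omega^2).
\end{equation}
To evaluate the last sum, we use the recursion
\begin{equation}\label{vrec}
v^{k+1}=v^k-\alpha q^k-s^k+\cO(\omega^2),\qquad q^k\in\{0,v^k\},
\end{equation}
in which $v^k,q^k,s^k=\cO(\omega)$ and $s^{k+1}-s^k=\cO(\omega^2)$. Multiplying~\eqref{vrec} by $s^k$
and summing by parts gives
\[
\alpha\sum q^ks^k=-\sum(s^k)^2+\cO(\omega^2).
\]
Squaring~\eqref{vrec}, summing, and using $v^kq^k=(q^k)^2$ and the previous line gives
\[
2\sum v^ks^k=-\alpha(2-\alpha)\sum(q^k)^2-\sum(s^k)^2+\cO(\omega^2).
\]
Since $e=q-v$, it follows that
\begin{equation}\label{work}
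2\sum e^ks^k=\Big(\frac2\alpha-1\Big)\Big(\alpha^2\sum(q^k)^2-\sum(s^k)^2\Big)+\cO(\omega^2).
\end{equation}
Next we claim that
\begin{equation}\label{mass}
\alpha\sum|q^k|=2A+\cO(\omega).
\end{equation}
For the lower bound, multiply~\eqref{vrec} by the sign of $s^k$ and sum. This sign changes $\cO(1)$ times,
so the terms in $v$ telescope to $\cO(\omega)$. For the upper bound, sum the inequality
$|v^{k+1}|\le|v^k|-\alpha|q^k|+|s^k|+\cO(\omega^2)$.

Let $m_j$ be the fraction of iterations in the window at which coordinate $j$ is selected. Then
$\sum_jm_j=1$, and $m_j>0$ by~\eqref{mass} and $A_j\ge\delta$. The Cauchy--Schwarz inequality gives
$\alpha^2\sum(q_j^k)^2\ge(2A_j-\cO(\omega))^2/(m_jT)$. Insert this in~\eqref{work}
and~\eqref{window}, and use $a/\omega^2\le1/10$. Since $A_j'^2/A_j^2=1+\cO(\omega/\delta^2)$, passing to
the logarithm costs only $o(1)$ below, and we obtain
\begin{equation}\label{growth}
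\frac1{\pi\omega}\log\frac{A_j'^2}{A_j^2}\ge
\Big(\frac2\alpha-1\Big)\Big(\frac{4-o(1)}{\pi^2m_j}-\frac12\Big)-\frac{11}{10}-o(1).
\end{equation}

\emph{Step 3: balance is preserved.} If $A_j\ge2\delta$, then $A_j'\ge\delta A'_{\max}$ for small
$\omega$, by Step~1. Suppose that $\delta\le A_j<2\delta$, and choose $l$ with $A_l=1$.

There are $\cO(\sqrt\delta/\omega)$ iterations with $|s_l^k|<\omega\sqrt\delta$. The others form at most
two intervals, on each of which $s_l^k$ has constant sign. On such an interval with $s_l^k<0$,
\eqref{vrec} gives
\[
v_l^{k+1}\ge\min\{v_l^k,0\}+\tfrac12\omega\sqrt\delta .
\]
Once $v_l^k\ge-\frac14\omega\sqrt\delta$, all later values in the interval are therefore at least
$\frac14\omega\sqrt\delta$. The case $s_l^k>0$ is symmetric. Hence $|v_l^k|\ge\frac14\omega\sqrt\delta$ at
all but at most one iteration of each interval.

If $j$ is selected at an iteration where this bound holds, then $|q_j^k|\ge\frac14\omega\sqrt\delta$. But
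$\sum|q_j^k|=\cO(\delta)$ by~\eqref{mass}. Counting all the cases gives $m_j=\cO(\sqrt\delta)$. So the
right-hand side of~\eqref{growth} can be made larger than any constant depending on $\alpha$, by taking
$\delta$ small. On the other hand, $\log A_{\max}'^2=\cO(\omega)$ by Step~1. For small $\delta$ we get
$A_j'/A_j\ge A'_{\max}$, and thus $A_j'\ge\delta A_{\max}'$. The final state is balanced.

\emph{Step 4: divergence.} Average~\eqref{growth} over $j$. Since $\frac14\sum_j1/m_j\ge4$ and
$\frac2\alpha-1\ge1$,
\[
\frac1{4\pi\omega}\log\prod_j\frac{A_j'^2}{A_j^2}\ge\frac{16}{\pi^2}-\frac12-\frac{11}{10}-o(1)>0.02
\]
for small $\omega$. This holds in every window, so $A_{\max}$ grows exponentially. In each window the phase
sweeps an angle $\pi+\cO(\omega)$, so $\|x^k\|\ge A_{\max}/2$ at some iteration. The theorem follows.\qed

\begin{proof}[Proof of Corollary~\ref{cor:topk}]
The choice $a=1/\kappa_f$, $b=a/(64\Lambda^2)$ satisfies~\eqref{cond}, and Theorem~\ref{thm:up} gives
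$\cT=\cO(\chi)$.

For the lower bound, Top-$K$ acts as the identity on trajectories supported on one coordinate. Taking real
parts of complex solutions where needed, we see that~\eqref{exact} remains valid. It suffices if
$\kappa_g<4/\lambda_0$. Otherwise $\lambda=\min\{b,\lambda_0\}\ge\lambda_0b/4$ is an eigenvalue of $\vB$ for
a test network. Theorem~\ref{thm:topk} forces $\lambda<10a$, so $b<40a/\lambda_0$. By~\eqref{exact},
$\bar r\le160/(\lambda_0\chi)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:amp}}

In this proof we redefine $\theta,S,N,P,J$ and $r$. Let $\theta=1-\sigma$ and $m=1/\alpha=2000/\theta$.
The parameters satisfy
\[
b=\alpha^2,\qquad a=\frac\alpha{\kappa_f+\sqrt\chi},\qquad \ell\le\alpha,\qquad \chi a^2\le b .
\]
With $q=Q(v)$ we have $h^+=h+q$ and $\hat y=h+mq$. Define
\[
\tilde u=u-(m-1)\vB h,\qquad \psi=h-x,\qquad S=\|h^+\|^2_{\vB}.
\]
Then $\tilde u\in\operatorname{Range}(\vB)$, $\|\vB h^+\|\le\alpha\sqrt S$, and~\eqref{err} gives
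\begin{equation}\label{err2}
\Delta\tilde u=\vB h^+,\qquad \Delta x=-g-\tilde u^+-(m-1)\vB h^+ .
\end{equation}
We derive four inequalities.

\emph{Energy.} Let $N=\|x\|^2+\|\tilde u\|^2_{\vB^\dagger}$. By~\eqref{err2} and $h^+=x^++\psi^+$,
\begin{align}
\Delta N&=2\ip{x^+,\Delta x}-\|\Delta x\|^2+2\ip{\tilde u^+,h^+}-S\notag\\
&=-2G+\|g\|^2-\|g+\Delta x\|^2-2\ip{g+\Delta x,\psi^+}-(2m-1)S\notag\\
&\le-G+\theta^{-1}\|\Delta x\|^2+2\theta\|\psi^+\|^2-mS.\label{a1}
\end{align}
The last step uses Young's inequality and $(1+\theta^{-1})\|g\|^2\le G$.

\emph{Movement.} Let $P=\phi+\ip{\tilde u,x}$. By smoothness, \eqref{err2} and $x=h^+-\psi^+-\Delta x$,
\begin{align}
\Delta P&\le\ip{g+\tilde u^+,\Delta x}+\tfrac\ell2\|\Delta x\|^2+\ip{\vB h^+,x}\notag\\
&=-(1-\tfrac\ell2)\|\Delta x\|^2+S-m\ip{\vB h^+,\Delta x}-\ip{\vB h^+,\psi^+}\notag\\
&\le-\tfrac12\|\Delta x\|^2+3S+\tfrac{\alpha^2}4\|\psi^+\|^2.\label{a2}
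\end{align}

\emph{Delay.} We have
\[
\psi^+=(q-v)+w,\qquad v=\Delta x+w-\psi,\qquad w=\vB h^++(m-1)\vB(\Delta x+\psi^+-\psi).
\]
Write $[Z]=(\EE\|Z\|^2)^{1/2}$. Assumption~\ref{as:comp} and Minkowski's inequality give
\[
[\psi^+]\le\sigma[\psi]+[\Delta x]+2[w],\qquad
[w]\le\alpha\big(\sqrt{\EE S}+[\Delta x]+[\psi^+]+[\psi]\big).
\]
As $2\alpha\le\theta/4$, these imply
$[\psi^+]\le(1-\frac\theta2)[\psi]+\frac53[\Delta x]+\frac83\alpha\sqrt{\EE S}$. Squaring gives
$[\psi^+]^2\le(1-\frac\theta2)[\psi]^2+\frac{20}\theta([\Delta x]^2+\alpha^2\EE S)$. Multiplying by $8$ and
rearranging,
\begin{equation}\label{a3}
(8-3\theta)\,\EE\Delta\|\psi\|^2\le
\EE\Big[-3\theta\|\psi^+\|^2-\theta\|\psi\|^2+\frac{160}\theta\big(\|\Delta x\|^2+\alpha^2S\big)\Big].
\end{equation}

\emph{Cross term.} Let $J=\ip{\tilde u,x}_{\vB^\dagger}+\frac12\|\tilde u\|^2_{\vB^\dagger}$. As in the proof
of Theorem~\ref{thm:up}, now using~\eqref{err2},
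\begin{align}
\Delta J&\le-\tfrac12\|\tilde u\|^2_{\vB^\dagger}+\tfrac12\|g+(m-1)\vB h^+\|^2_{\vB^\dagger}
+\|h^+\|\|x\|\notag\\
&\le-\tfrac12\|\tilde u\|^2_{\vB^\dagger}+\tfrac3aG+m^2S+\tfrac12\|\Delta x\|^2+\tfrac12\|\psi^+\|^2.\label{a4}
\end{align}
Here we used $\|g\|^2_{\vB^\dagger}\le G/a$, $\|x\|^2\le G/a$ and $h^+=x+\Delta x+\psi^+$.

Now let $r=a/6\le\alpha/6$ and
\begin{equation}\label{lyap2}
\cL=N+\frac{324}\theta P+(8-3\theta)\|\psi\|^2+rJ .
\end{equation}
In the corresponding combination of~\eqref{a1}--\eqref{a4}, the coefficients of $\|\Delta x\|^2$,
$\|\psi^+\|^2$ and $S$ are
\[
\frac{1+160-162}\theta+\frac r2,\qquad -\theta+\frac{81\alpha^2}\theta+\frac r2,\qquad
-m+\frac{972+160\alpha^2}\theta+rm^2 .
\]
All three are negative. Therefore
\[
\EE\Delta\cL\le-\EE\big[\tfrac12G+\tfrac r2\|\tilde u\|^2_{\vB^\dagger}+\theta\|\psi\|^2\big]
\le-\EE\big[\tfrac r2N+\theta\|\psi\|^2\big].
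\]
Each of $\frac{324}\theta\phi$ and $\frac{324}\theta|\ip{\tilde u,x}|$ is at most
$\frac{162\alpha}\theta N\le N/12$. Each of $r|\ip{\tilde u,x}_{\vB^\dagger}|$ and
$\frac r2\|\tilde u\|^2_{\vB^\dagger}$ is also at most $N/12$, because $r\le\frac16\sqrt{b/\kappa_g}$. Hence
$\frac12N\le\cL\le2N+8\|\psi\|^2$. Since $2r\le\theta$, we conclude that
$\EE\cL^+\le(1-\frac r4)\EE\cL=(1-\frac a{24})\EE\cL$, which proves the theorem.\qed

\end{document}
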